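# How Much Does Greedy Value Iteration Lose in Long One-Shot Sessions?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a one-shot session, a recommender shows $k$ items per round to a user of unknown type, and the first round without a click ends the session. David, Di Castro and Karnin proposed *Greedy Value Iteration* (G-VI) for this problem and analyzed it for users who leave with probability at least $1/2$ in every round. We study how far their guarantee extends to longer sessions, measured by an effective horizon $\Lambda$. We prove that the worst-case loss of G-VI is polynomial in $\Lambda$. It is at least $\Lambda^{3/4-o(1)}$ for $k=2$, at least a fixed power of $\Lambda$ for every $k\ge2$, and at most $O(\Lambda\min\{\Lambda,\log k\})$. Without the step in which G-VI shares slates between states, the loss reaches $\Lambda^{1-O(1/k)}$, which approaches the guarantee of a recommender that never learns. Stronger local search does not repair this. For backups that add or exchange $r$ items at a time, the exponent of the loss stays bounded away from $1$ as $k$ grows if and only if $r=\Omega(k)$.

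## 1 Introduction

A recommendation system that meets a new user must learn her preferences before she leaves. David, Di Castro and Karnin (2016) model this as a *one-shot session*. The user belongs to one of $M$ known types. In each round she sees a slate of at most $k$ items, and either clicks one of them or leaves for good. The system maximizes the number of clicks, discounted by $\gamma$.

To avoid enumerating all slates, they consider two greedy versions of value iteration. The *simple greedy* version builds a slate for each belief, one item at a time. G-VI also collects these slates in a pool, from which every belief may choose. Their main theorem compares G-VI with the optimum at the smaller discount $(1-1/e)\gamma$, up to a factor $1-1/e$ and an additive error. It assumes that no slate is clicked with probability above $1/B$, where $B\geq2$.

This assumption allows at most one click per session in expectation. Their own experiments lie outside it, and there G-VI is almost optimal and outperforms simple greedy. This leaves two questions. Does a constant-factor guarantee hold for long sessions? And is the pool really needed? They raise the second question and examine it by simulation.

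We answer both in terms of the *effective horizon* $\Lambda=1/(1-\gamma/B)$. The natural baseline is to repeat one myopically chosen slate, which loses a factor $O(\Lambda)$.

For G-VI, a polynomial loss in $\Lambda$ is unavoidable (Theorem 3). The difficulty is that one good slate, built at any belief in any iteration, could rescue the algorithm, so an example has to control the whole simplex. We also prove a polynomial upper bound that holds for every $B>1$ and has no additive error (Theorem 4).

Without the pool, we construct an instance on which simple greedy never departs from the myopic slate and loses $\Lambda^{1-O(1/k)}$. G-VI does better by this same factor. The example also defeats every local search that introduces $o(k)$ items per move (Theorem 6). Conversely, moves of $\Omega(k)$ items always improve on the baseline by a fixed power of $\Lambda$ (Theorem 7).

## 2 Related Work

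The closest work is David, Di Castro and Karnin (2016), whose model and algorithms we use. We are not aware of earlier worst-case lower bounds for either algorithm, or of a guarantee for G-VI with $B<2$.

Greedy backups have also been studied for sensor selection (Satsangi et al. 2018) and slate MDPs (Sunehag et al. 2015). The guarantees there rest on submodularity of the $Q$-function, following Nemhauser, Wolsey and Fisher (1978). Ie et al. (2019) give small examples in which a slate $Q$-function is not submodular and a single greedy maximization is suboptimal. In those examples the long-term values of items are free parameters. Here every click has the same reward, and the long-term values must be generated by the algorithm itself.

Another line of work treats departing users who see one item per round (Ben-Porat et al. 2022; Keinan and Ben-Porat 2025). The latter paper shows that the myopic policy can be arbitrarily bad. This does not bear on greedy backups, which are exact when $k=1$.

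We borrow several tools. Convexity of value functions goes back to Sondik (1971). The norm potentials behind Theorem 3 adapt the strong converse of Arimoto (1973) and the sum of maximal likelihoods of Shtarkov (1987). Theorem 7 uses exact sampling from pairwise comparisons, a problem studied by Fotakis, Kalavasis and Tzamos (2022). Our sampler extends a three-element example in their paper and, like theirs, downscales comparisons. We additionally need to handle unbounded weight ratios and a user who may leave during sampling.

## 3 Problem Formulation

In this section we fix notation and recall the value iteration procedure.

### 3.1 Notations

A *slate* is a set $w$ of at most $k$ items from a finite set $L$. A user of type $m$ clicks $\ell\in w$ with probability $p(\ell|m,w)$. We write $p_{\ell,w}$ for the vector of these probabilities over types, and put $q_m(w)=\sum_{\ell\in w}p(\ell|m,w)$. Items may be shown repeatedly. For a belief $c$, the best immediate reward is
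$$\rho(c)=\max_w\sum_m c_mq_m(w).$$
We write $|c|=\sum_mc_m$, use $\odot$ for the entrywise product, and let $\mathbf e_m$ be the point mass on $m$.

### 3.2 Value Iteration

Let $0<\gamma\le1$. We extend value functions from the simplex to all nonnegative vectors by $V(\lambda c)=\lambda V(c)$. By Bayes' rule, the $Q$-function of $V$ is then
$$Q(w,c)=\sum_{\ell\in w}W(c\odot p_{\ell,w}),\qquad W(c)=|c|+\gamma V(c).\tag{1}$$
Every procedure below starts from $V^0=0$. In iteration $t$ it forms $Q$ from $V^{t-1}$, selects a slate $w$ for each belief $c$, and sets $V^t(c)=Q(w,c)$.

Exact maximization gives the optimal $t$-round value $V_*^t$. The *loss* of a procedure at $c$ is $V_*^t(c)/V^t(c)$, where we assume $\rho(c)>0$. All our results hold for arbitrary tie-breaking.

## 4 User Modeling Assumptions

We keep both assumptions of David, Di Castro and Karnin, but allow any $B>1$.

**Assumption 1.** For all $m$ and $w$, $q_m(w)\le1/B$.

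**Assumption 2.** If $\ell\in w$, $\ell'\notin w$ and $|w|<k$, then
$$p(\ell|m,w\cup\ell')=\bigl(1-p(\ell'|m,w\cup\ell')\bigr)\,p(\ell|m,w).$$

Summing over $\ell$ shows that adding $\ell'$ scales the leaving probability by the same factor. The odds of clicking $\ell$ against leaving are therefore a number $\mu_{m\ell}\ge0$ that does not depend on the slate. This is the multinomial logit model:
$$p(\ell|m,w)=\frac{\mu_{m\ell}}{1+\mu_m(w)},\qquad \mu_m(w)=\sum_{\ell\in w}\mu_{m\ell}.$$
We call $\mu_{m\ell}$ a *weight* and $\mu_m(w)$ a *load*. With $\varphi(x)=x/(1+x)$ we have $q_m(w)=\varphi(\mu_m(w))$, and Assumption 1 says that loads are at most $1/(B-1)$.

**Observation 1.** Every iterate satisfies $|c|\le W(c)\le\Lambda|c|$. In particular, $V_*^t(c)\le\Lambda\rho(c)$.

Indeed, induction gives $0\le V^t(c)\le|c|/(B-\gamma)$, and $1+\gamma/(B-\gamma)=\Lambda$. The immediate reward is monotone and submodular, so maximizing it greedily earns at least $(1-1/e)\rho(c)$. This gives the $O(\Lambda)$ baseline.

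## 5 Approximation of the Value Function

We first treat G-VI, and then procedures that search for a slate separately at each belief. The proofs are in the appendices.

### 5.1 Greedy Backups with a Pool

The *greedy slate* at $c$ is obtained from $w=\emptyset$ in $k$ steps. Each step replaces $w$ by a maximizer of $Q(w\cup\ell,c)$ over $\ell\in L$. As in the original definition, $\ell\in w$ is permitted, so $Q$ never decreases.

**Definition 2.** In each iteration, the *pool* consists of the greedy slates of all beliefs. G-VI sets $V_G^t(c)$ to the maximum of $Q(w,c)$ over the pool.

**Theorem 3.** Let $e_2=3/4$, and $e_k=1/(k+1)$ for $k\ge3$. Fix $k\ge2$ and $\varepsilon>0$. For all $\gamma,B$ with $\Lambda$ sufficiently large, there is an instance with $\Lambda^{O(1)}$ types and items whose uniform prior $c$ satisfies
$$V_G^t(c)=O(1)\qquad\text{and}\qquad \frac{V_*^t(c)}{V_G^t(c)}\ge\Lambda^{e_k-\varepsilon}\qquad\text{for all }t\ge\Lambda .$$
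The hidden constants depend only on $k$ and $\varepsilon$. If $k$ exceeds an absolute constant, the same holds with $1/20$ in place of $e_k-\varepsilon$.

Thus one positive exponent works for every $k\ge2$. The bounds also hold for the discretized algorithm on sufficiently fine nets (Appendix B).

The theorem also explains why a guarantee for all $B>1$ needs a reduced discount. The instances depend on $\gamma,B$ only through $\Lambda$. On them, undiscounted G-VI earns $O(1)$, while the optimum is polynomial in $\Lambda$ already at discount $1-1/\Lambda$. A constant-factor comparison is therefore possible only with a discount bounded away from $1$.

The next theorem shows that the loss is never worse than polynomial, whatever $k$, $M$ and $L$ are.

**Theorem 4.** Let $J=1+\lceil\log_2\min\{k,B/(B-1)\}\rceil$. For every instance, every belief $c$ and every $t\ge1$,
$$V_*^t(c)\le\Lambda\cdot\min\{4\Lambda,\,8J\}\cdot V_G^t(c).$$

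For fixed $\gamma<1$, this is a constant factor of at most $4/(1-\gamma)^2$, uniformly in $B$. For $\gamma=1$, the worst loss over all instances and slate sizes lies between $\Lambda^{3/4-o(1)}$ and $O(\Lambda\log\Lambda)$.

### 5.2 Local Backups without a Pool

**Definition 5.** An *$r$-local backup* starts from $w=\emptyset$ at each belief $c$ and makes at least $k$ moves. A move replaces $w$ by a maximizer of $Q(\cdot,c)$ over a family of slates. The family must contain every slate $w\cup S$ with $1\le|S|\le r$, and each of its members has at most $r$ items outside $w$. We denote the iterates by $V_r^t$.

Simple greedy is $1$-local. The definition also covers adding $r$ items at a time, and local search with exchanges of $r$ items.

**Theorem 6.** Let $9r\le k$ and $\Lambda\ge100k$. There are an instance and a prior $c$ such that, for every $r$-local backup and every $t\ge\Lambda$,
$$\frac{V_*^t(c)}{V_r^t(c)}\ \ge\ \frac{V_G^t(c)}{V_r^t(c)}\ \ge\ \frac{\Lambda^{1-9r/k}}{1280\,k^4}.$$

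The instance contains a *guard* type. On a slate close to the myopic one, every click on a non-personalized item is at least as likely under the guard as under any other type of positive prior. The local search therefore never reaches a belief at which personalization is worth a slot. A slate made entirely of informative items overcomes the guard, but it is never examined.

**Theorem 7.** Every $r$-local backup has loss at most $k\Lambda$. If $2\le r\le k$ and $n=\lceil k/\lfloor r/2\rfloor\rceil\le4k/r$, then for every instance, belief and $t\geq1$,
$$V_*^t(c)\le 4n(1+3n^3)^2\,\Lambda^{1-1/(19n^4)}\,V_r^t(c).$$

To interpret these bounds, fix $k,r$ and let $\Lambda\to\infty$. For simple greedy, the exponent of the worst-case loss lies between $1-9/k$ and $1$. For $r\ge2$, it lies between $1-9r/k$ and $1-\Omega((r/k)^4)$. Hence, as $k$ grows, a local backup saves a fixed power of $\Lambda$ exactly when $r=\Omega(k)$. At that point its first move already ranges over $|L|^{\Omega(k)}$ slates.

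## 6 Discussion and Conclusions

The constant-factor behavior of G-VI does not extend to long sessions, where its worst-case loss is polynomial in the horizon. Its pool is nevertheless more than a device for the analysis: it can improve the value by a factor $\Lambda^{1-O(1/k)}$, and no improvement can exceed $k\Lambda$.

We do not determine the exact exponent of G-VI, which lies in $[3/4,1]$ for $k=2$. The gap between $r/k$ and $(r/k)^4$ also remains open.

Our lower bounds concern these algorithms and are not computational hardness results. They use a number of types that grows with $\Lambda$. For G-VI this is necessary: the pool contains the $k$ heaviest items of each type, so the loss is at most $M$.

## Appendix A. Additional Lemmas

The first lemma records the shape of the G-VI iterates. David, Di Castro and Karnin prove the corresponding monotonicity and convexity properties.

**Lemma 8.** For G-VI, and more generally for any sequence of nonempty pools, $W$ is a maximum of finitely many linear functions with coefficients in $[1,\Lambda]$. In particular, it is monotone and subadditive.

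**Proof.** The pool does not depend on the belief being evaluated. By (1) and induction, $V^t$ is therefore a maximum of finitely many linear functions with coefficients in $[0,1/(B-\gamma)]$. $\square$

All our examples follow one template. Some types are *targets*. Each target has $k$ *prizes*, which are items of weight $H=(\Lambda-1)/k$ for that type and $0$ for all others. The remaining items are *ordinary* and have weights at most $H$. They are divided into *fillers* and *probes*. Assumption 1 holds because every load is at most $\Lambda-1\le1/(B-1)$.

The next lemma shows that identifying a target is valuable.

**Lemma 9.** Let $t\ge\Lambda\ge100$. Suppose that, with probability $s$, the user is a target, is still present after $N\le\Lambda/2$ rounds, and has her type guessed correctly. Then showing the prizes of the guessed type from that point on gives $t$-round value at least $s\Lambda/16$.

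**Proof.** The correct prize slate is clicked with probability $1-1/\Lambda$, and $\gamma\ge1-1/\Lambda$. So each of the rounds $N+1,\dots,\lceil\Lambda\rceil$ contributes at least $s(1-1/\Lambda)^{2\lceil\Lambda\rceil}\ge s/8$. There are at least $\Lambda/2$ such rounds. $\square$

The last lemma bounds the value of a pool that reveals the type too slowly.

**Lemma 10.** Let $\alpha\in(1,\infty]$ and $\eta\in(0,1)$. Suppose that ordinary items contribute at most $b$ to any load, and that every slate $w$ in every pool satisfies
$$\sum_{\text{ordinary }\ell\in w}\|c\odot p_{\ell,w}\|_\alpha\le(1-\eta)\|c\|_\alpha\qquad\text{for all }c\ge0.\tag{2}$$
Then $V_G^t(c)\le b|c|+(k\Lambda/\eta)\|c\|_\alpha$ for all $t$ and $c$.

**Proof.** Put $K=k\Lambda/\eta$ and use induction on $t$. The induction hypothesis gives $W(x)\le(1+b)|x|+K\|x\|_\alpha$. An ordinary click has probability at most $b/(1+b)$, so the ordinary terms of (1) total at most $b|c|+(1-\eta)K\|c\|_\alpha$. Each prize term is at most $\Lambda\|c\|_\infty$, so these terms total at most $\eta K\|c\|_\alpha$. $\square$

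## Appendix B. Proof of Theorem 3

We use two families of instances, in which all types are targets. Lemmas 11 and 12 verify (2) for them. We then exhibit policies that identify the type.

### B.1 Controlling the First Greedy Step

Let $s_g=1/2$ if $k=2$, and $s_g=k-1$ otherwise. Fix $\alpha\in(1,2)$ and a small $\delta>0$, and define
$$\frac1h=\frac{\alpha(\alpha-1)s_g\delta^2}{2},\qquad M=\bigl\lceil\Lambda^{\alpha/(\alpha-1)}\bigr\rceil .$$
Constants in terms $O(\delta^j)$ depend only on $k$ and $\alpha$.

There is one filler, of weight $h(1+2\delta)$ for every type. Each probe $\ell$ has weights $h(1+\delta\sigma_\ell(m))$, with signs $\sigma_\ell(m)\in\{-1,1\}$ chosen later.

**Lemma 11.** For sufficiently small $\delta$ and any choice of signs, (2) holds with some $\eta=\eta(k,\alpha,\delta)>0$.

**Proof.** The filler is strictly heavier than every probe for every type. By Lemma 8, the first greedy step never selects a probe. Hence every slate in a pool has at most $k-1$ probes.

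Consider such a slate with $n\ge1$ ordinary items; if there are none, (2) is trivial. Give the filler $\sigma_\ell=0$. Let $\pi$ be the distribution on these items that is proportional to $1+2\delta$ on the filler and to $1$ on probes. Conditionally on an ordinary click, type $m$ chooses $\ell$ with probability
$$\tilde p_\ell(m)=\pi_\ell\,\frac{1+\delta\sigma_\ell(m)}{1+\delta\sum_j\pi_j\sigma_j(m)} .$$
Moreover, $p(\ell|m,w)\le\xi\,\tilde p_\ell(m)$, where
$$\xi=\varphi\bigl(nh(1+2\delta)\bigr)=1-\frac{\alpha(\alpha-1)s_g\delta^2}{2n}+O(\delta^3).$$

Let $S(m)=\sum_\ell\sigma_\ell(m)^2-\frac1n\bigl(\sum_\ell\sigma_\ell(m)\bigr)^2$. We always have $S(m)\le k-1$. When $k=2$, either $n=1$ and $S(m)=0$, or the slate is the filler with one probe and $S(m)=1/2$. Thus $S(m)\le s_g$.

Expand $x^\alpha$ around $1$. The linear term vanishes because $\tilde p(m)$ and $\pi$ both sum to $1$. Since $\pi_\ell=1/n+O(\delta)$, we get
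$$\sum_\ell\pi_\ell\Bigl(\frac{\tilde p_\ell(m)}{\pi_\ell}\Bigr)^\alpha=1+\frac{\alpha(\alpha-1)S(m)\delta^2}{2n}+O(\delta^3).$$
By concavity of $x^{1/\alpha}$,
$$\sum_\ell\|c\odot\tilde p_\ell\|_\alpha
\le\Bigl(\sum_mc_m^\alpha\sum_\ell\pi_\ell\Bigl(\frac{\tilde p_\ell(m)}{\pi_\ell}\Bigr)^\alpha\Bigr)^{1/\alpha}
\le\Bigl(1+\frac{(\alpha-1)s_g\delta^2}{2n}+O(\delta^3)\Bigr)\|c\|_\alpha .$$
After multiplication by $\xi$, the factor is $1-(\alpha-1)^2s_g\delta^2/(2n)+O(\delta^3)$. For small $\delta$, this is below $1$ for all $n\le k$. $\square$

### B.2 Controlling a Constant Fraction of the Steps

Let $j=\lceil k/4\rceil$, $f=1.5/j$ and $a=0.32/j$, and assume $H\ge25$. The types are the strings in $\{1,\dots,16\}^d$, where $d=\lceil\log_{16}\Lambda\rceil$.

There are $k$ fillers, each of weight $f$ for every type. For each coordinate and symbol there are $\lfloor k/16\rfloor$ probes. They have weight $a$ for strings with that symbol in that coordinate, and weight $0$ otherwise.

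**Lemma 12.** In every iteration and at every belief, none of the first $j$ greedy steps selects a probe. Consequently, (2) holds with $\alpha=\infty$ and $\eta=1/175$.

**Proof.** Suppose the current slate has no probes, $i$ fillers, and $i_m$ prizes of each type $m$. Put $i'=\sum_mi_m$, and suppose $i+i'\le j-1$. Write
$$\nu=1+if,\qquad n_m=\nu+i_mH,\qquad y_m=c_m/n_m,\qquad P=\sum_{m:\,i_m>0}y_mW(\mathbf e_m).$$
Then
$$Q(w,c)=if\,W(y)+\sum_m i_mH\,y_mW(\mathbf e_m).$$
Let $\Delta$ be the largest gain from adding an unused filler or prize. We compare three kinds of additions, using Lemma 8.

*Adding a probe.* The existing terms of $Q$ cannot increase, and the new term is at most $aW(y)$. So the gain is at most $aW(y)$.

*Adding a prize of a type with $i_m>0$.* Such a prize is available because $i_m<k$. The coordinate $y_m$ falls by $\tau=y_mH/(n_m+H)$. The prize term rises by $\nu\tau W(\mathbf e_m)$, and by subadditivity the filler term falls by at most $if\tau W(\mathbf e_m)$. Since $\nu\le2.5$, we have $n_m+H\le2.1\,i_mH$. Therefore
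$$\Delta\ge\tau W(\mathbf e_m)\ge\frac{y_mW(\mathbf e_m)}{2.1\,i_m}.$$
Summing over these types gives $P\le2.1\,i'\Delta$.

*Adding a filler.* The new vector $y$ is at least $\nu/(\nu+f)$ times the old one, so the filler term rises by at least $fW(y)/(\nu+f)$. The prize terms fall by at most $fP$. Hence $\Delta\ge fW(y)/(\nu+f)-fP$.

Put $u=(i+1)f$, so that $i'f\le1.5-u$. The last two bounds give
$$\Delta\ge\frac{fW(y)}{(1+u)(1+2.1\,i'f)}\ge\frac{fW(y)}{(1+u)(4.15-2.1u)}\ge\frac{fW(y)}{4.66}>aW(y).$$
So the next item is not a probe, which proves the first claim.

A slate in a pool thus has at most $k-j\le3j$ probes, and their maximal weights sum to at most $0.96$. If its fillers have total weight $F$, then $F\le6$ and
$$\sum_{\text{ordinary }\ell\in w}\max_mp(\ell|m,w)\le\frac{F+0.96}{F+1}\le1-\frac1{175}.$$
This implies (2). $\square$

### B.3 Completing the Proof

We use Shannon's (1948) coding theorem in the following form. Suppose a discrete memoryless channel has mutual information $I$ nats under some input distribution, and $0<R<I$. Then, for all large $M$, some code with $M$ messages and length $\lceil(\ln M)/R\rceil$ has average decoding error at most $1/2$.

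**Proof of Theorem 3.** In the first family, the uniform prior has $\|c\|_\alpha=M^{-(\alpha-1)/\alpha}\le1/\Lambda$. Lemmas 10 and 11 give
$$V_G^t(c)\le kh(1+2\delta)+k/\eta,$$
which does not depend on $\Lambda$ or $t$.

We now choose the signs. Consider the channel whose inputs are the vectors $\sigma\in\{-1,1\}^k$ with $|\sum_\ell\sigma_\ell|\le1$, and which outputs $\ell$ with probability proportional to $1+\delta\sigma_\ell$. A uniform input gives a uniform output. Expanding the relative entropy gives
$$I=\frac{s_*\delta^2}{2k}+O(\delta^3),\qquad s_*=\begin{cases}k&k\text{ even},\\k-1/k&k\text{ odd}.\end{cases}$$
Take a code for the $M$ types with $R=(1-\delta)I$, and let $N$ be its length. For each position create $k$ probes, whose signs for type $m$ form the symbol of $m$'s codeword at that position.

Show these $N$ slates in order. Every type survives each round with probability at least $\exp(-1/(kh(1-\delta)))$. Conditionally on the type and on survival, the clicks are the channel outputs. So we identify a surviving user with probability at least
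$$\frac12\exp\Bigl(-\frac{N}{kh(1-\delta)}\Bigr)=\Omega\Bigl(\Lambda^{-\alpha^2(s_g/s_*)(1+O(\delta))}\Bigr).$$
We have $s_g/s_*\le1-e_k$. Choose $\alpha$ close to $1$, and then $\delta$ small, so that this probability is $\Omega(\Lambda^{e_k-1-\varepsilon/2})$. For large $\Lambda$, ordinary weights are at most $H$ and $N=O(\log\Lambda)\le\Lambda/2$. Lemma 9 now gives the first assertion.

In the second family, $\|c\|_\infty\le1/\Lambda$. Lemmas 10 and 12 give $V_G^t(c)\le6+175k$.

Now show all probes of coordinate $i$ in round $i$. A click reveals that coordinate. The load is $a\lfloor k/16\rfloor$, which tends to $0.08$ as $k\to\infty$, and $\varphi(0.08)=1/13.5$. For $k$ above an absolute constant, we therefore identify the type with probability at least
$$13.9^{-d}\ge\Lambda^{-\log_{16}13.9}/13.9 .$$
Since $\log_{16}13.9<19/20$, Lemma 9 gives the second assertion. $\square$

**Discretization.** Suppose that pools are built on an $L_1$ net of radius $\zeta$, and posteriors are rounded to the net. Compare this run with exact evaluation using the same pools. The exact iterates are $\Lambda$-Lipschitz, by the proof of Lemma 8. The errors in $Q$ and $V$ therefore satisfy $E_t\le(1-1/\Lambda)(E_{t-1}+\Lambda\zeta)$, so $E_t\le\Lambda^2\zeta$.

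The strict greedy preferences in Lemmas 11 and 12 have margin $\Omega(1/\Lambda)$, in the second case because $W(y)\ge|y|\ge1/\Lambda$. They persist when $\zeta$ is a small enough multiple of $\Lambda^{-3}$, and so does the bound $O(1)$ on the value.

## Appendix C. Proof of Theorem 4

We first bound the gain of a greedy step at an arbitrary belief. We then apply the bound at a reweighted belief, whose greedy slate is available through the pool.

Fix $c$ and $t$. Let $w^*$ attain $\rho=\rho(c)$, and put $d_m=\sum_{\ell\in w^*}\varphi(\mu_{m\ell})$. Then $d_m\le\min\{k,B/(B-1)\}$ and
$$\sum_mc_m\min\{1,d_m\}\ge\rho.\tag{3}$$

**Lemma 13.** For every $c'\ge0$ and every $w$ with $|w|<k$, there is a vector $u$ with $c'\cdot u=Q(w,c')$ and $q_m(w)\le u_m\le\Lambda q_m(w)$ such that
$$k\Bigl(\max_\ell Q(w\cup\ell,c')-Q(w,c')\Bigr)\ge\sum_mc'_m\bigl(d_m-(2d_m+1)u_m\bigr).$$

**Proof.** For each $j\in w$, let $a^j$ be a coefficient vector from Lemma 8 that attains $W(c'\odot p_{j,w})$. Set $u_m=\sum_jp(j|m,w)a^j_m$. This vector has the first two properties.

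On adding $\ell\notin w$, bound the old terms of (1) from below using the same vectors, and the new term using $W(x)\ge|x|$. Assumption 2 gives
$$Q(w\cup\ell,c')-Q(w,c')\ge\sum_mc'_m\,p(\ell|m,w\cup\ell)(1-u_m).$$
Let $s_m=\sum_{\ell\in w^*\setminus w}p(\ell|m,w\cup\ell)$. Then $s_m\le d_m$. Since $p(\ell|m,w\cup\ell)\ge\varphi(\mu_{m\ell})/(1+\mu_m(w))$, we also have
$$s_m\ge\frac{d_m-\mu_m(w)}{1+\mu_m(w)}=d_m-(d_m+1)q_m(w).$$
Thus $s_m(1-u_m)\ge d_m-(2d_m+1)u_m$. Finally, sum the gains over $w^*\setminus w$. There are at most $k$ of them, and the largest gain over $L$ is nonnegative. $\square$

**Proof of Theorem 4.** Write $G=V_G^t(c)$. For a nonzero $c'\le c$, let $w_0,\dots,w_k$ be the greedy sequence at $c'/|c'|$. Since $w_k$ is in the pool, for every $i$ we have
$$Q(w_i,c')\le Q(w_k,c)\le G,\qquad \sum_mc_mq_m(w_i)\le Q(w_k,c)\le G.\tag{4}$$

First take $c'_m=c_m/\max\{1,d_m\}$, so that $c'_m(2d_m+1)\le3c_m$. By Lemma 13, (3) and (4), every step gains at least $(\rho-3\Lambda G)/k$. Hence $G\ge\rho-3\Lambda G$, and $G\ge\rho/(4\Lambda)$.

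Next, divide the types into at most $J$ classes according to whether $d_m$ lies in $[0,1],(1,2],(2,4],\dots$. By (3), some class has $\sum c_m\min\{1,d_m\}\ge\rho/J$. Let $c'$ be the restriction of $c$ to this class, and let $D$ be the upper endpoint of its interval. Lemma 13 and (4) give $G\ge\sum_mc'_md_m-3DG$. Therefore
$$G\ge\frac1{4D}\sum_mc'_md_m\ge\frac{\rho}{8J}.$$
Observation 1 completes the proof. $\square$

## Appendix D. Proof of Theorem 6

Let $d=\lceil\log_2(10k^3\Lambda)\rceil$, so that $d\le4\log_2\Lambda\le\Lambda/2$. The types are as follows.

- The targets are the strings $x\in\{0,1\}^d$, each with prior $2^{-d-1}$.
- The guard $g$ has prior $1/2$.
- Auxiliary types $z_1,\dots,z_d$ have prior $0$. They serve only to place certain slates in the pool of G-VI.

Besides the prizes, there are $k$ fillers and, for each coordinate $i$, a set $w_i$ of $k$ probes. We label $\lceil k/2\rceil$ probes of $w_i$ with $0$ and the others with $1$. The ordinary weights are:

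| | target $x$ | guard $g$ | auxiliary $z_j$ |
|---|---|---|---|
| filler | $1/r$ | $2/r$ | $0$ |
| probe in $w_i$ with label $b$ | $\mathbf 1[x_i=b]/(2r)$ | $1/r$ | $\mathbf 1[i=j]$ |

Let $\mathcal C$ be the cone of nonnegative vectors that vanish on the auxiliary types and satisfy $c_x\le2^{-d}c_g$ for all targets $x$. It contains the prior. Let $v_m^t$ be the $t$-round value of always showing the $k$ fillers to type $m$. The following lemma shows that on $\mathcal C$ a local backup computes exactly this value.

**Lemma 14.** For all $t$ and all $c\in\mathcal C$, $V_r^t(c)=\sum_mc_mv_m^t$.

**Proof.** We use induction on $t$; the case $t=0$ is immediate. Let $c\in\mathcal C$ be nonzero, so $c_g>0$.

Consider a slate $w$ with $i$ fillers and at most $r$ other items. For every target $x$,
$$1+\mu_g(w)\le2+2i/r\le2\bigl(1+\mu_x(w)\bigr).$$
Every ordinary item has $\mu_{g\ell}\ge2\mu_{x\ell}$. Thus $p(\ell|x,w)\le p(\ell|g,w)$, and $c\odot p_{\ell,w}\in\mathcal C$ for every ordinary $\ell\in w$.

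Let $w^\circ$ be the ordinary part of $w$. The prize terms of (1) total at most $k\Lambda2^{-d}c_g$. The induction hypothesis therefore gives
$$Q(w,c)\le\sum_mc_m(1+\gamma v_m^{t-1})\,\varphi(\mu_m(w^\circ))+\frac{c_g}{10k^2}.\tag{5}$$
If $w$ consists of fillers, then $Q(w,c)$ equals the sum in (5).

Suppose the current slate consists of $i$ fillers, and put $s=\min\{k,i+r\}$. The next move can reach a slate of $s$ fillers. Consider any candidate that is not such a slate. It has at most $s$ items, of which at most $r$ are not fillers.

Compared with $s$ fillers, this candidate's ordinary load is no larger for any target, and is smaller by at least $1/r$ for the guard. The sum in (5) is thus smaller by at least
$$c_g\,\frac{1/r}{(1+2k/r)^2}\ge\frac{c_g}{9k^2}.$$
This exceeds the last term of (5). So the move selects $s$ fillers, and the final slate consists of all $k$ fillers. Its $Q$-value is $\sum_mc_mv_m^t$. $\square$

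**Proof of Theorem 6.** The value of a fixed slate for a type is at most its load. Lemma 14 therefore gives $V_r^t(c)\le2k$ at the prior.

At a point mass we have $Q(w,\mathbf e_m)=q_m(w)W(\mathbf e_m)$, so greedy selects the $k$ heaviest items. Every pool of G-VI thus contains $w_1,\dots,w_d$ and the prize slate of each target. By induction on $t$, $V_G^t$ is at least the value of any policy that uses only these slates.

Show $w_1,\dots,w_d$ in order. A target has load at least $k/(6r)$ in each round, and her clicks spell out her string. Since $\varphi(y)\ge e^{-1/y}$, we identify a surviving target with probability at least
$$\tfrac12e^{-6rd/k}\ge\tfrac12(20k^3\Lambda)^{-9r/k}\ge\frac{\Lambda^{-9r/k}}{40k^3}.$$
Lemma 9 gives $V_*^t(c)\ge V_G^t(c)\ge\Lambda^{1-9r/k}/(640k^3)$. Dividing by $2k$ proves the theorem. $\square$

## Appendix E. Proof of Theorem 7

Let $R^t$ be the optimal $t$-round value when slates have at most $r$ items. The first move of an $r$-local backup maximizes over all such slates, and later moves do not decrease $Q$. Induction gives
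$$V_r^t\ge R^t.\tag{6}$$
We also have $R^t(c)\ge\rho(c)/k$, by showing the best single item once. With Observation 1, this proves the bound $k\Lambda$.

For $r\ge2$, we bound $R^t$ by simulating a policy that uses $k$ slots. Lemma 15 simulates one click, and Lemma 16 simulates a session. The simulation is randomized, which is allowed because randomization does not increase the optimal value $R^t$.

A *block* is a set of at most $\lfloor r/2\rfloor$ items. Partition each slate into $n\ge2$ blocks, some possibly empty. In the analysis we fix the user's type and omit it from the notation. The procedures themselves do not depend on the type.

A *$\lambda$-duel* of block $S$ against block $F$, where $0<\lambda\le1$, shows $S\cup F$ repeatedly. After a click on $\ell$, it declares $S$ the winner with probability $(\lambda/2)\mathbf 1[\ell\in S]$, declares $F$ the winner with probability $(1/2)\mathbf 1[\ell\in F]$, and otherwise continues. Even if the blocks overlap, the outcomes "$S$ wins", "$F$ wins" and "the user leaves" have probabilities in the ratio
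$$\lambda\mu(S):\mu(F):2 .$$
Given the winner, the deciding item is distributed in proportion to its weight within the winning block.

**Lemma 15.** Let $w$ be a slate with $z=\mu(w)>0$ and $q=\varphi(z)$. Let $F$ be any block, called the *anchor*, and put $f=\mu(F)$. There is a procedure that shows at most $r$ items per round and ends either with the user leaving or, after at least one click, with an output. It outputs each $\ell\in w$ with probability $\psi(w,F)\,\mu_\ell/z$, where
$$\psi(w,F)\ge q^{7n^3}\Bigl(1+\frac{6n^3}{2+f}\Bigr)^{-1}.$$

**Proof.** Let $S_1,\dots,S_n$ be the blocks of $w$, with loads $z_1,\dots,z_n$. Repeat the following trial until it produces an output or the user leaves.

1. Choose $j$ uniformly and run a $1$-duel of $S_j$ against $F$. If $F$ wins, end the trial.
2. For each $i\ne j$, run a $(1/n)$-duel of $S_i$ against $S_j$.
3. If exactly one challenger $S_i$ wins, output its deciding item. If none wins, then with probability $1/n$ output the deciding item of step 1. In all other cases, end the trial without an output.

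Given that step 2 is reached, $S_j$ wins all its duels with probability
$$Z_j=\prod_{i\ne j}\frac{z_j}{2+z_j+z_i/n}.$$
It loses to $S_i$ and wins all the others with probability $Z_jz_i/(nz_j)$. Hence every $\ell\in w$, including those in $S_j$, is output with conditional probability $Z_j\mu_\ell/(nz_j)$. One trial therefore outputs $\ell$ with probability $A\mu_\ell/z$, where
$$A=\frac z{n^2}\sum_{j:\,z_j>0}\frac{Z_j}{2+z_j+f}.$$
A heaviest block has $z_j\ge z/n$ and $Z_j\ge e^{-1}(1+2n/z)^{-n}$. Thus
$$A\ge\frac{z\,(1+2n/z)^{-n}}{e\,n^2(2+z+f)}.$$

Let $D$ be the probability that the user leaves during one trial. Step 1 contributes at most $2/(2+f)$. Given $j$ with $z_j>0$, step 2 is reached with probability at most $z_j/(2+f)$, and each of its duels loses the user with probability at most $2/z_j$. So $D\le2n/(2+f)$.

Summing over repeated trials gives $\psi=A/(A+D)$. Consequently,
$$\frac1\psi\le1+6n^3\Bigl(1+\frac{2n}z\Bigr)^n\Bigl(\frac1z+\frac1{2+f}\Bigr)
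\le\Bigl(1+\frac{2n}z\Bigr)^n\Bigl(1+\frac{6n^3}z\Bigr)\Bigl(1+\frac{6n^3}{2+f}\Bigr).$$
The claim follows from $1+K/z\le q^{-K}$ for $K\ge1$, together with $2n^2+6n^3\le7n^3$. $\square$

The next lemma keeps the anchor heavy by drawing it from the preceding slate. Put $\kappa=19n^4$, $C=n(1+3n^3)^2$ and $\rho=\rho(c)$.

**Lemma 16.** Suppose a deterministic policy obtains at least $N$ clicks with probability $P_N$. There is a policy with $r$ slots that, simultaneously for all $N\geq1$, obtains at least $N$ clicks with probability at least $(\rho/C)(P_N/\rho)^\kappa$.

**Proof.** Simulate the first round by showing a uniformly random block of the first slate. Each click then has at least $1/n$ of its original probability. Set $F_1=\emptyset$.

To simulate round $i\ge2$, let $w_i$ be the slate prescribed by the simulated history. Run Lemma 15 twice on $w_i$ with anchor $F_{i-1}$. The first output is the simulated click. The block containing the second output becomes $F_i$.

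Fix a type and a history $\ell_1,\dots,\ell_N$ of positive probability, which determines the slates $w_i$. Summing over the anchors, this history is simulated with probability at least
$$\frac{p(\ell_1|w_1)}n\prod_{i=2}^N\frac{\mu_{\ell_i}}{\mu(w_i)}\;\mathbb E\bigl[\psi(w_i,F_{i-1})^2\bigr].$$
Here, for $i\ge2$, the anchor $F_i$ is a block of $w_i$ drawn in proportion to its load. It follows that $\mathbb E[1/(2+\mu(F_i))]\le n/\mu(w_i)$. By Jensen's inequality,
$$\mathbb E\Bigl[\Bigl(1+\frac{6n^3}{2+\mu(F_i)}\Bigr)^{-2}\Bigr]\ge\Bigl(1+\frac{6n^4}{\mu(w_i)}\Bigr)^{-2}\ge q(w_i)^{12n^4}.$$
The empty anchor contributes $(1+3n^3)^{-2}$. Since $14n^3+12n^4\le\kappa$, the history is simulated with probability at least
$$\frac1C\;p(\ell_1|w_1)\prod_{i=2}^N\frac{\mu_{\ell_i}}{\mu(w_i)}\cdot Y^\kappa,\qquad Y=\prod_{i=2}^Nq(w_i).$$

Let $\omega$ be the measure on types and histories with masses
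$$c_m\,p(\ell_1|m,w_1)\prod_{i=2}^N\frac{\mu_{m\ell_i}}{\mu_m(w_i)}.$$
Its total mass is at most $\rho$, and $\int Y\,d\omega=P_N$. Hölder's inequality gives $\int Y^\kappa d\omega\ge\rho(P_N/\rho)^\kappa$. Each completed simulated round contains a real click, so the lemma follows. $\square$

**Proof of Theorem 7.** Apply Lemma 16 to an optimal $t$-round policy. Put $x_N=\gamma^{N-1}P_N/\rho$ for $N\le t$, and $x_N=0$ afterwards. Then
$$V_*^t(c)=\rho\sum_Nx_N,\qquad R^t(c)\ge\frac\rho C\sum_Nx_N^\kappa .$$
Assumption 1 gives $x_{N+1}\le(1-1/\Lambda)x_N$, and hence $x_{N+\lceil\Lambda\rceil}\le x_N/e$. By Hölder's inequality,
$$\sum_Nx_N\le2\sum_{N\le\lceil\Lambda\rceil}x_N\le4\Lambda^{1-1/\kappa}\Bigl(\frac{C\,R^t(c)}\rho\Bigr)^{1/\kappa}.$$
Showing a random block of the best myopic slate gives $R^t(c)\ge\rho/n$, so $C\,R^t(c)/\rho\ge1$. We may therefore replace the last exponent $1/\kappa$ by $1$, which gives
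$$V_*^t(c)\le4C\,\Lambda^{1-1/\kappa}R^t(c).$$
Together with (6), this proves the theorem. $\square$
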